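# Principal Geodesic Analysis of Large Positive Definite Matrices: A Generalized Eigenproblem and Its Phase Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal geodesic analysis (PGA) is usually compared with tangent space PCA by shrinking the data toward their mean. Large random matrices can lie far from their mean while varying little in each single direction. For such distributions on the $n\times n$ positive definite matrices, we prove that PGA, recursive PGA and the best-fitting geodesic subspace all reduce to one eigenproblem, $Cv=\lambda Hv$. Here $C$ is the tangent covariance and $H$ is the mean Hessian of half the squared distance. The error is cubic in a directional scale, with a constant depending only on the number of components. For concentrated laws with bounded $H$, the reduction of PGA also holds for samples of size $N\gg n^2$. For a weak geodesic signal in Riemannian Gaussian noise, PGA recovers the geodesic as $n\to\infty$, while tangent PCA can remain biased. In a spiked log-normal model we find the exact recovery threshold of the first PGA direction when $n(n+1)/2N\to\gamma\in(0,1]$ and when $n\log n\ll N\ll n^2$. In the second regime, below the threshold, this direction aligns with a single observation.

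**Keywords.** dimension reduction, principal geodesic analysis (PGA), high-dimensional statistics, concentration of measure, spiked models

## 1. Introduction

The dimension of manifold-valued data can be reduced by fitting submanifolds swept out by geodesics through their mean. This is *principal geodesic analysis* (PGA) [6]. Because the fit is a non-convex problem, it is often replaced by PCA of the logarithms of the data, called *linear PGA* (LPGA). This paper asks what exact PGA computes on large positive definite matrices, and when it is the better method.

We write $P(n)$ for the $n\times n$ positive definite matrices with the affine-invariant metric, $M=n(n+1)/2$ for its dimension, and $N$ for the sample size.

Sommer et al. [14] compared PGA and LPGA numerically. Lazar [8] introduced *recursive PGA* (RPGA), which projects only to geodesics, and found in simulations that it fits about as well as PGA. He also expanded the first PGA direction as the data shrink to their mean, and asked how the distribution of the data should determine the choice of method. Lazar and Lin [9] extended these expansions, whose leading term is LPGA. Curvature corrections for small residuals are given in [5], and eigenvalue solutions for a modified cost in constant curvature are given in [15].

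A random matrix whose log-eigenvalues are of order one is at distance of order $\sqrt n$ from the identity. Neither the data nor their residuals are then small. We use a different small parameter, the fluctuation of the data in a single direction, and find that the leading term is no longer LPGA.

Sections 2 and 3 give the facts we need about PCA and $P(n)$. In section 4 we state Theorem 1: when the directional scale is small, PGA, RPGA and the best fit agree to leading order with the solution of $Cv=\lambda Hv$. No bound on the radius or condition number of the data is needed. Thus the constrained and recursive forms of PCA, which curvature separates, become equivalent again. Section 5 contains the proof and a version for samples with $N\gg M$.

In section 6 we show that PGA recovers a weak geodesic signal from Riemannian Gaussian noise. LPGA does not, if the direction of the signal has both a scalar and a traceless part.

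In section 7 we let $n$ grow in a spiked version of the simulation design of [8]. There LPGA has the threshold of Baik, Ben Arous and Péché [2]. Curvature gives the signal two more competitors in exact PGA: the direction of the scalar matrices, and the directions of individual observations. We locate the resulting transitions exactly when $M/N\to\gamma\in(0,1]$ and when $n\log n\ll N\ll n^2$, and give bounds for all other finite $\gamma>0$.

## 2. Principal Component Analysis

Let $q$ be a centered random vector with covariance operator $C$ in an inner product space of dimension $M$. Let $H$ be a positive definite operator, and set $\langle u,w\rangle_H=\langle u,Hw\rangle$ and $z=H^{-1}q$. Since $\langle z,w\rangle_H=\langle q,w\rangle$, PCA of $z$ in this inner product is the generalized eigenproblem

$$Cv=\lambda Hv. \tag{1}$$

Denote its eigenvalues by $\lambda_1\ge\dots\ge\lambda_M$. Let $\Lambda_k=\lambda_1+\dots+\lambda_k$, and let $V_k^*$ be the span of the first $k$ eigenvectors. If a subspace $V$ has $H$-orthonormal basis $\{w_a\}$, the $H$-orthogonal projection of $z$ to $V$ has variance

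$$Q(V)=\mathbb E\max_{w\in V,\ \|w\|_H=1}\langle q,w\rangle^2=\sum_a\langle w_a,Cw_a\rangle .$$

Let $\sin_H(V_k^*,V)$ be the largest $H$-distance from an $H$-unit vector of $V_k^*$ to $V$. We use two standard facts.

**P1.** If $\dim V\le k<M$, then $\Lambda_k-Q(V)\ge(\lambda_k-\lambda_{k+1})\sin_H^2(V_k^*,V)$.

**P2.** If $\dim V<j$, some $H$-unit vector $w$ that is $H$-orthogonal to $V$ has $\langle w,Cw\rangle\ge\lambda_j$.

For P1, write $Q(V)=\sum\lambda_ja_j$, where $a_j\in[0,1]$ is the squared length of the projection of the $j$-th normalized eigenvector to $V$, and use $\sum a_j\le k$. P2 is the Courant–Fischer theorem.

## 3. Background on $P(n)$

The tangent space at the identity $\mathrm I$ is the space $\mathcal S$ of symmetric matrices, with $\langle u,w\rangle=\operatorname{tr}(uw)$ and norm $\|\cdot\|$. The distance is $d(p,p')=\|\log(p^{-1/2}p'p^{-1/2})\|$.

A random point $p=e^q$ with $\mathbb E\|q\|^2<\infty$ has a unique intrinsic mean $\mu$, and $\mu=\mathrm I$ exactly when $\mathbb Eq=0$. To *demean* $p$ is to replace it by $\mu^{-1/2}p\mu^{-1/2}$.

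Let $\psi(x)=(x/2)\coth(x/2)$, with $\psi(0)=1$. This function is even, convex and $\frac12$-Lipschitz, and $\psi(x)\ge\max(1,|x|/2)$. Hence $\psi(x+y)\le\psi(x)+\psi(y)$.

For $q\in\mathcal S$ with eigenvalues $x_i$, write $x_{ij}=x_i-x_j$. In an orthonormal eigenbasis of $q$, define

$$(H_qw)_{ij}=\psi(x_{ij})w_{ij},\qquad \|w\|_q^2=\langle w,H_qw\rangle\ge\|w\|^2 .$$

For a unit vector $v$, the *flow of $q$ along $v$* is $q_s=\log(e^{-sv/2}e^qe^{-sv/2})$. Thus $\|q_s\|=d(e^q,e^{sv})$. The derivative of $e^{q_s}$ is $-\frac12(ve^{q_s}+e^{q_s}v)$, so the divided difference formula for the derivative of the logarithm gives

$$\frac{dq_s}{ds}=-H_{q_s}v,\qquad \frac{d}{ds}\|q_s\|^2=-2\langle q_s,v\rangle,\qquad \frac d{ds}\langle q_s,v\rangle=-\|v\|_{q_s}^2. \tag{2}$$

In particular, $H_q$ is the Hessian of $\frac12d(e^q,\cdot)^2$ at $\mathrm I$.

Part (b) below is a form of the self-concordance of the squared distance, due to Hirai, Nieuwboer and Walter [7]. We prove the form that we need.

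**Lemma 1.** (a) $\|H_q-H_{q'}\|_{op}\le\|q-q'\|$.

(b) *Along a flow,* $\big|\frac d{ds}\|w\|_{q_s}\big|\le\|v\|_{q_s}\|w\|$.

*Proof.* The operator $H_q$ is $\psi$ applied to the symmetric operator $w\mapsto[q,w]=qw-wq$ on all $n\times n$ matrices. By the Daleckii–Krein formula, the derivative of $\|w\|_q^2$ as $q$ moves in direction $B$ is

$$2\sum_{i,j,l}\psi[x_{il},x_{jl}]\,B_{ij}w_{il}w_{jl},$$

where $\psi[\cdot,\cdot]$ is the divided difference. Its absolute value is at most $\sum|B_{ij}||w_{il}||w_{jl}|\le\|B\|\|w\|^2$. This gives (a).

For (b), take $B=-H_qv$ and use

$$\psi(x_{ij})\le\sqrt{\psi(x_{ij})}\Big(\sqrt{\psi(x_{il})}+\sqrt{\psi(x_{jl})}\Big).$$

The sum is then at most $2\|v\|_q\|w\|_q\|w\|$. ∎

Taking $w=v$ in (b) gives

$$e^{-|s|}\|v\|_q\le\|v\|_{q_s}\le e^{|s|}\|v\|_q. \tag{3}$$

Call $L=\big|\int_0^t\|v\|_{q_s}ds\big|$ the *length* of the flow up to time $t$. For $s$ between $0$ and $t$, Lemma 1(b) and (2) give

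$$\big|\|w\|_{q_s}-\|w\|_q\big|\le L\|w\|,\qquad|\langle q_s-q,w\rangle|\le L\big(\|w\|_q+L\|w\|\big). \tag{4}$$

## 4. Principal Geodesic Analysis

Let $p=e^q$ with $\mathbb E\|q\|^2<\infty$ and $\mathbb Eq=0$. The law may be the uniform law on a data set. For a subspace $V\subset\mathcal S$, put

$$g(q,V)=\|q\|^2-d(e^q,\exp V)^2,\qquad G(V)=\mathbb E\,g(q,V).$$

Maximizing $G$ is the same as minimizing the mean squared residual. We write $g(q,v)$ and $G(v)$ when $V$ is spanned by a unit vector $v$. Since $\exp V$ is a union of geodesics through $\mathrm I$, we have $g(q,V)=\max_{v\in V,\|v\|=1}g(q,v)$. Uniqueness of nearest points on $\exp V$ will not be needed.

### 4.1. The procedures

Let $C$ be the covariance of $q$ and let $H=\mathbb EH_q$. These are the operators that appear in the central limit theorem for the intrinsic mean [4]. Each procedure below returns a subspace of dimension at most $k$, with ties broken arbitrarily.

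- **Best fit** maximizes $G$ over $k$-dimensional subspaces.
- **PGA** starts from $V_0=0$ and maximizes $G$ over $j$-dimensional subspaces $V_j\supset V_{j-1}$, for $j=1,\dots,k$.
- **RPGA** [8] finds the first PGA direction $v$ of the current data. It replaces each $p$ by $e^{-tv/2}pe^{-tv/2}$, where $e^{tv}$ is the projection of $p$ to the geodesic, and demeans the result. After $k$ rounds it returns the span of the directions found.
- **LPGA** returns the span of the first $k$ eigenvectors of $C$.
- **Corrected LPGA** returns the subspace $V_k^*$ of (1).

For a data set, the last procedure needs one eigendecomposition per observation and one generalized eigenproblem.

### 4.2. The directional scale

For $r\ge2$, define the *directional scale*

$$\sigma_r=\sup_{\|u\|=1,\ \|w\|_H=1}\max\Big\{\|\langle q,w\rangle\|_{L^r},\ \|\langle u,(H_q-H)w\rangle\|_{L^r}\Big\}.$$

Call $q$ *$\sigma$-concentrated* if $\mathbb Ee^{s(f(q)-\mathbb Ef(q))}\le e^{s^2\sigma^2/2}$ for every real $s$ and every 1-Lipschitz function $f$ on $\mathcal S$. By Lemma 1(a), this implies $\sigma_r\le K\sqrt r\,\sigma$ for an absolute constant $K$.

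For example, a Gaussian $q$ with covariance at most $\sigma^2$ is $\sigma$-concentrated [10]. If its covariance is of order $1/n$ in every direction, then $\|q\|$ is of order $\sqrt n$, whereas $\sigma_r=O(n^{-1/2})$.

**Theorem 1.** *Let $1\le k<M$.*

(a) *If $k\sigma_8\le1$, then every subspace $V$ of dimension at most $k$ satisfies*

$$|G(V)-Q(V)|\le300k^2\sigma_8^3.$$

(b) *There are $r\ge8$ and $K$, depending only on $k$, with the following property. If $\sigma_r\le1/K$ and $V$ is returned by the best fit, PGA, RPGA or corrected LPGA, then*

$$|G(V)-\Lambda_k|\le K\sigma_r^3,\qquad(\lambda_k-\lambda_{k+1})\sin_H^2(V_k^*,V)\le K\sigma_r^3 .$$

In the Gaussian example with $k$ fixed, $\Lambda_k$ is of order $n^{-1}$ and the error is $O(n^{-3/2})$.

## 5. Expansions in the Directional Scale

### 5.1. Projection coefficient

Let $v$ be a unit vector and let $e^{tv}$ be the projection of $e^q$ to its geodesic. Set

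$$b=\langle q,v\rangle,\qquad A=\|v\|_q,\qquad\rho=|b|/A,\qquad\omega=4\rho+16\rho^2 .$$

**Lemma 2.** *We have $0\le g(q,v)\le b^2$ and*

$$|At-b/A|\le\rho\,\omega,\qquad|g(q,v)-\rho^2|\le\rho^2\omega .$$

*The flow up to time $t$ has length at most $\rho\sqrt{1+\omega}$.*

*Proof.* Assume $b\ge0$, and let $A_s=\|v\|_{q_s}\ge1$. By (2), $t$ is determined by $\int_0^tA_s^2ds=b$. Lemma 1(b) gives $|(A_s^2)'|\le2A_s^2$, so $|A_s^2-A^2|\le2b$ on $[0,t]$.

If $b\le A^2/4$, it follows that $|A^2/A_s^2-1|\le4b/A^2\le4\rho$. Otherwise $A<4\rho$, and $|A^2/A_s^2-1|\le A^2\le16\rho^2$. In both cases $|A^2/A_s^2-1|\le\omega$.

In the variable $\beta=\int_0^sA_{s'}^2ds'$ we have

$$t=\int_0^b\frac{d\beta}{A_s^2},\qquad g(q,v)=\int_0^b\frac{2(b-\beta)\,d\beta}{A_s^2},\qquad L=\int_0^b\frac{d\beta}{A_s}.$$

All the claims follow. ∎

Expanding $b/A^2$ for small $q$ recovers the cubic term of the projection coefficient in [8]. The error in Lemma 2, however, does not involve $\|q\|$.

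### 5.2. Principal geodesic directions

Let $\dim V\le k$. Take an orthonormal basis $\{u_a\}$ and an $H$-orthonormal basis $\{w_c\}$ of $V$, and set

$$\zeta^2=\sum_c\langle q,w_c\rangle^2,\qquad\chi^2=\sum_{a,c}\langle u_a,(H_q-H)w_c\rangle^2 .$$

For $v\in V$ we have $|\|v\|_q^2-\|v\|_H^2|\le\chi\|v\|\|v\|_H$. Hence

$$\big|\|v\|_q-\|v\|_H\big|\le\chi\|v\|\le\chi\|v\|_q.$$

So $\rho$ differs from $|b|/\|v\|_H$ by at most $\chi\zeta$. The maximum of $|b|/\|v\|_H$ over unit vectors of $V$ is $\zeta$. Applying Lemma 2 and maximizing over $v$ gives

$$|g(q,V)-\zeta^2|\le\zeta^2\big[2\chi+\chi^2+4\zeta(1+\chi)^3+16\zeta^2(1+\chi)^4\big]. \tag{5}$$

Now $\mathbb E\zeta^2=Q(V)$, $\|\zeta\|_{L^8}\le\sqrt k\,\sigma_8$ and $\|\chi\|_{L^8}\le k\sigma_8\le1$. By Hölder's inequality, the right side of (5) has mean at most $(3+32+256)k^2\sigma_8^3$. This proves Theorem 1(a).

By (a) and P1, part (b) follows once we show

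$$Q(V)\ge\Lambda_k-K\sigma_r^3. \tag{6}$$

Let $\Delta=300k^2\sigma_8^3$. Corrected LPGA has $Q(V)=\Lambda_k$, and the best fit has $Q(V)\ge\Lambda_k-2\Delta$. For PGA, compare $V_j$ with $V_{j-1}+\mathbb Rw$, where $w$ is given by P2. This yields $Q(V_j)\ge Q(V_{j-1})+\lambda_j-2\Delta$, and summing gives (6). It remains to treat RPGA.

### 5.3. Data and mean after removing a geodesic direction

Write $\sigma=\sigma_r$. In this subsection, $O(\sigma^a)$ denotes a random variable whose $L^{r'}$ norm is at most $K\sigma^a$, uniformly in the deterministic vectors involved, with $K$ depending only on $k$. Initially $r'=r$. Each use of Hölder's inequality lowers $r'$ by a bounded factor, and there are boundedly many uses per round. We choose $r=r(k)$ so that $r'\ge2$ throughout.

Let $q^{(j)}$ be the logarithm of the data after $j$ rounds. Let $v_1,\dots,v_j$ be the unit directions found, $V_j$ their span, and $\hat v_j=v_j/\|v_j\|_H$. Define

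$$z_0=H^{-1}q,\qquad z_j=z_{j-1}-\langle z_{j-1},\hat v_j\rangle_H\,\hat v_j .$$

These are deterministic $H$-orthogonal projections. Therefore $\mathbb Ez_j=0$ and $\langle z_j,w\rangle_H=O(\sigma)\|w\|_H$. We claim that for every $w$,

$$\langle q^{(j)},w\rangle=\langle z_j,w\rangle_H+O(\sigma^2)\|w\|_H,\qquad\|w\|_{q^{(j)}}=\|w\|_H+O(\sigma)\|w\|. \tag{7}$$

For $j=0$ this follows from the definition of $\sigma_r$. Assume it holds for $j$, and apply Lemma 2 to $q^{(j)}$ and a unit vector $v$. As $A\ge1$, we have $\|v\|_H/A=1+O(\sigma)$ and $\rho=O(\sigma)$. Therefore, with $\hat v=v/\|v\|_H$,

$$\mathbb Eg(q^{(j)},v)=\mathbb E\langle z_j,\hat v\rangle_H^2+O(\sigma^3),\qquad t\|v\|_H=\langle z_j,\hat v\rangle_H+O(\sigma^2),\qquad L=O(\sigma). \tag{8}$$

*Removing the direction.* Take $v=v_{j+1}$. Let $q_s$ be the flow of $q^{(j)}$ along $v$, and put $\tilde q=q_t$. By (4), the second estimate in (7) holds along this flow, with an error bound that does not depend on $s$. Polarization gives

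$$\langle v,H_{q_s}w\rangle=\langle v,w\rangle_H+O(\sigma)\|v\|_H\|w\|_H.$$

Integrating (2) and using (8), we obtain

$$\langle\tilde q,w\rangle=\langle q^{(j)},w\rangle-t\langle v,w\rangle_H+O(\sigma^2)\|w\|_H=\langle z_{j+1},w\rangle_H+O(\sigma^2)\|w\|_H .$$

*Demeaning.* Write the mean of $e^{\tilde q}$ as $e^{m\nu}$, with $m\ge0$ and $\|\nu\|=1$. Then $q^{(j+1)}$ is the flow of $\tilde q$ along $\nu$ at time $m$, and it is centered. By (2) and (3), for small $\sigma$,

$$K\sigma^2\|\nu\|_H\ge\mathbb E\langle\tilde q,\nu\rangle=\int_0^m\mathbb E\|\nu\|_{\tilde q_s}^2ds\ge\tfrac14(1-e^{-2m})\|\nu\|_H^2 .$$

Thus $m\le m\|\nu\|_H=O(\sigma^2)$. By (3), this flow has length $O(\sigma^2)$. Now (4) proves (7) for $j+1$.

Since $z_0-z_j\in V_j$, the vector $w$ of P2 for $V_j$ has $\mathbb E\langle z_j,w\rangle_H^2\ge\lambda_{j+1}$. The optimality of $v_{j+1}$ and (8) give

$$\mathbb E\|z_j\|_H^2-\mathbb E\|z_{j+1}\|_H^2=\mathbb E\langle z_j,\hat v_{j+1}\rangle_H^2\ge\lambda_{j+1}-K\sigma^3 .$$

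Finally, $z_0-z_k\in V_k$ implies $Q(V_k)\ge\mathbb E\|z_0\|_H^2-\mathbb E\|z_k\|_H^2$. Summing over $j$ gives (6) and completes the proof of Theorem 1. ∎

### 5.4. Samples

A sample can have a much larger directional scale than its law, because a direction may point at one observation. We handle this by setting aside a few observations for each subspace.

From now on limits are taken as $n\to\infty$, and $\gamma_n=M/N$. The notation $a_n\ll b_n$ means $a_n/b_n\to0$.

**Theorem 2.** *Suppose that $q$ is centered and $\sigma$-concentrated, that $\sigma\to0$, and that $\|H\|_{op}$ stays bounded. Take $N\gg M$ independent copies of $e^q$ and demean them by their sample intrinsic mean. Let $\hat G,\hat Q$ be the functionals of the resulting data set. For fixed $k$,*

$$\sup_{\dim V\le k}\Big(|\hat G(V)-Q(V)|+|\hat Q(V)-Q(V)|\Big)=o_P(\sigma^2).$$

*Hence the best fit, PGA and corrected LPGA of the sample all satisfy $Q(V)=\Lambda_k-o_P(\sigma^2)$.*

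**Lemma 3.** *Let $q_1,\dots,q_N$ be independent copies of a centered $\sigma$-concentrated $q$, and let $\delta=\delta_n\in(0,1]$. With probability tending to one, for all unit $u,w$ and all index sets $S$ with $|S|\le\delta N$,*

$$\frac1N\sum_i\langle u,(H_{q_i}-H)w\rangle^2\le K\sigma^2(1+\gamma_n),\qquad\frac1N\sum_{i\in S}\langle q_i,w\rangle^2\le K\sigma^2\Big(\gamma_n+\delta\log\frac e\delta\Big).$$

*Proof.* For a unit vector $a\in\mathbb R^N$, the multilinear forms $\sum a_i\langle u,(H_{q_i}-H)w\rangle$ and $\sum a_i\langle q_i,w\rangle$ are sub-Gaussian with parameter $\sigma$, by Lemma 1(a). The norm of each form is at most twice its maximum on $\frac16$-nets of the unit spheres. Such a net in dimension $D$ needs at most $13^D$ points, and there are at most $(e/\delta)^{\delta N}$ sets $S$. A union bound finishes the proof. ∎

**Lemma 4.** *Let $q_1,\dots,q_N\in\mathcal S$, and let $H$ be any symmetric operator with $H\succeq1$. Suppose the averages over $i$ of $|\langle q_i,w\rangle|$ and $|\langle u,(H_{q_i}-H)w\rangle|$ are at most $\eta\le1$ for all unit $u,w$. Then for each $V$ of dimension at most $k$ there is a set $S$ with*

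$$|S|\le\delta N,\qquad|g(q_i,V)-\zeta_i^2|\le\delta\zeta_i^2\quad(i\notin S).$$

*Here $\delta=300k^2\sqrt\eta$, and $\zeta_i$ is the quantity $\zeta$ of section 5.2 at $q_i$.*

*Proof.* By Markov's inequality, $\zeta_i,\chi_i\le\sqrt\eta$ outside a set of at most $2k^2\sqrt\eta\,N$ indices. Apply (5), which holds pointwise for any such $H$. ∎

*Proof of Theorem 2.* Let the sample mean be $e^{m\nu}$, with $m\ge0$ and $\|\nu\|=1$. By (2),

$$m\le\Big\|\frac1N\sum q_i\Big\|=O_P(\sigma\sqrt{\gamma_n})=o_P(\sigma).$$

By Lemma 3, the average of $\|w\|_{q_i}^4$ is $O_P(1)$ uniformly over unit $w$. So (3) and (4) show that demeaning changes $\langle q_i,w\rangle$ and $\|w\|_{q_i}^2$ by $o_P(\sigma)$ in root mean square, uniformly over unit $w$.

The bounds of Lemma 3 therefore hold for the demeaned data, up to a change of $K$ and an error $o_P(\sigma^2)$. In operator norm, their mean Hessian is $H+o_P(1)$. Their covariance is $C+o_P(\sigma^2)$, since the sample second moment of the $q_i$ is within $O_P(\sigma^2\sqrt{\gamma_n})$ of $C$ [16, Remark 5.40]. Hence both $\hat Q(V)$ and the average of $\zeta_i^2$ equal $Q(V)+o_P(\sigma^2)$, uniformly in $V$.

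Now apply Lemma 4 with $\delta\to0$. For $i\in S$, both $g$ and $\zeta_i^2$ are at most the squared length of the orthogonal projection of the $i$-th logarithm to $V$. By the second bound of Lemma 3, these indices contribute $o_P(\sigma^2)$ to the average. This proves the uniform estimate. The last assertion follows as in section 5.2. ∎

## 6. Comparison under Riemannian Gaussian Noise

Fix $\epsilon>0$, and set $\sigma=\epsilon/\sqrt n$ and $J=\mathrm I/\sqrt n$. Let $W$ have density proportional to $\exp(-d(W,\mathrm I)^2/2\sigma^2)$ with respect to Riemannian volume [12]. Let

$$u=\cos\alpha\,J+\sin\alpha\,u_0,$$

where $u_0$ is a traceless unit vector and $\alpha\in(0,\pi/2)$ is fixed. We consider the one-component model of Zhang and Fletcher [17],

$$p=e^{\xi u/2}We^{\xi u/2},\qquad\xi\sim N(0,\kappa^2)\ \text{ independent of }W .$$

Its law is invariant under inversion, so its mean is $\mathrm I$.

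**Theorem 3.** *Suppose $n^{-3/4}\ll\kappa\ll1$. The first PGA direction $v$ of this law satisfies $\langle v,u\rangle^2\to1$. The line of the first LPGA direction makes an angle with $J$ of at least*

$$\arctan\big(\psi(3\epsilon/4)\tan\alpha\big)-o(1).$$

The limit of this bound is strictly greater than $\alpha$. For small $\alpha$ and sufficiently large $\epsilon$, LPGA is nearly orthogonal to the true geodesic.

*Proof.* Constants may depend on $\epsilon$. Let $q^0=\log W$, with covariance $C^0$ and mean Hessian $H^0$.

*The operators.* The normalizing constant of the density is unchanged when its center moves to $e^{sw}$. Differentiating twice at $s=0$ and using (2) gives $C^0=\sigma^2H^0$. Clearly $H^0J=J$. Conjugation by orthogonal matrices acts irreducibly on $J^\perp$, so $H^0$ is a scalar $h_n$ there.

*Concentration.* Write $q^0=U\operatorname{diag}(x)U^\top$, with $U$ Haar distributed on $SO(n)$ and independent of $x$. On $x_1>\dots>x_n$, the density of $x$ is proportional to [12]

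$$e^{-\|x\|^2/2\sigma^2}\prod_{i<j}\sinh(x_{ij}/2). \tag{9}$$

We bound the extreme eigenvalues by a standard conditioning argument (compare [1, section 2.6]). Label the eigenvalues at random and condition on all but one, called $y$. Then

$$\prod_j\sinh(|y-x_j|/2)\le\exp\Big(n|y|/2+\sum_j|x_j|/2\Big).$$

By Jensen's inequality, the average of this product over $y\in[-1,1]$ is at least $\exp(-Kn+\sum_j|x_j|/2)$. So the conditional density of $y$ is at most $\exp(n(K+|y|/2-y^2/2\epsilon^2))$. By a union bound, each moment of $\|x\|_\infty$ is bounded in $n$. In particular $h_n$ is bounded.

Let $f$ be 1-Lipschitz. Given $x$, concentration on $SO(n)$ makes $f(q^0)$ sub-Gaussian about its conditional mean, with parameter $K\|x\|_\infty/\sqrt n$ [10]. That conditional mean is 1-Lipschitz in $x$. The density (9) is a Gaussian density times a log-concave function on a convex set, so $x$ is $\sigma$-concentrated [10]. Thus $f(q^0)-\mathbb Ef(q^0)=O(\sigma)$ in every $L^r$.

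*A lower bound for $h_n$.* Integrate (9) by parts along the vector $(n+1-2i)_i$, noting that the density vanishes on the boundary. With $d_{ij}=\mathbb Ex_{ij}$, Jensen's inequality and Cauchy–Schwarz give

$$\sum_{i<j}d_{ij}=\sigma^2\sum_{i<j}(j-i)\,\mathbb E\coth\frac{x_{ij}}2\ge2\sigma^2\sum_{i<j}\frac{j-i}{d_{ij}}\ge2\sigma^2\frac{\big(\sum_{i<j}\sqrt{j-i}\big)^2}{\sum_{i<j}d_{ij}} .$$

The average of $\sqrt{j-i}$ is $(8/15+o(1))\sqrt n$. Since $8\sqrt2/15>3/4$, the average of $d_{ij}$ eventually exceeds $3\epsilon/4$. As $\operatorname{tr}H_q=n+\sum_{i<j}\psi(x_{ij})$ and $\psi$ is convex, we get $\liminf h_n\ge\psi(3\epsilon/4)$.

*The signal.* Put $\eta=\sigma+\kappa$, so that $\eta^3=o(\kappa^2)$. The matrix $q=\log p$ is the flow of $q^0$ along $u$ at time $-\xi$. By (3) and (4), the Hessian changes along this flow by $O(\kappa)$ in operator norm, in every $L^r$. Hence $H=H^0+O(\kappa)$. By (2), for unit $w$,

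$$\langle q,w\rangle=\langle q^0,w\rangle+\xi\langle H^0u,w\rangle+O(\kappa\eta).$$

It follows that $\sigma_8=O(\eta)$ and that, in operator norm,

$$C=\sigma^2H^0+\kappa^2(H^0u)\otimes(H^0u)+o(\kappa^2). \tag{10}$$

Theorem 1(a) now gives, uniformly over unit $v$,

$$G(v)=\sigma^2+\kappa^2\frac{\langle u,H^0v\rangle^2}{\langle v,H^0v\rangle}+o(\kappa^2).$$

Since $1\preceq H^0\preceq K$, every maximizer is within $o(1)$ of $\pm u$.

The main term of (10) has largest eigenvalue $\lambda\ge\sigma^2h_n+\kappa^2\sin^2\alpha$, and its second eigenvalue is at most $\sigma^2h_n$. So the error in (10) moves the leading eigenvector by $o(1)$. That eigenvector is proportional to $(\lambda-\sigma^2H^0)^{-1}H^0u$. The tangent of its angle with $J$ is

$$h_n\tan\alpha\cdot\frac{\lambda-\sigma^2}{\lambda-\sigma^2h_n}\ge h_n\tan\alpha .\qquad∎$$

## 7. Comparison in a Spiked Model

As in the simulations of [8], we now draw Gaussian tangent vectors, subtract their average and exponentiate. Keep $\epsilon>0$ fixed and $\sigma=\epsilon/\sqrt n$, and let $u$ be a traceless unit vector.

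For $a,a'\ge0$, let $D_{a,a'}$ multiply $u$ by $\sqrt{1+a}$, multiply $J$ by $\sqrt{1+a'}$, and fix their orthogonal complement. With $y_1,\dots,y_N$ independent standard Gaussian vectors in $\mathcal S$, the data are

$$p_i=e^{q_i},\qquad q_i=\sigma D_{\ell,0}(y_i-\bar y).$$

Their intrinsic mean is exactly $\mathrm I$, and $\ell\ge0$ is the signal strength. Let $v$ be their first PGA direction.

Curvature enters through the single number

$$h=\mathbb E\,\psi\big(\epsilon(x-x')\big),$$

where $x,x'$ are independent with the semicircle law on $[-\sqrt2,\sqrt2]$. It increases from $1$ to $\infty$ with $\epsilon$, and $h=1+\epsilon^2/12+O(\epsilon^4)$.

### 7.1. Recovery thresholds

Suppose first that $M/N\to\gamma\in(0,\infty)$, and set

$$c(l)=\frac{1-\gamma/l^2}{1+\gamma/l}.$$

The squared overlap of the first LPGA direction with $u$ tends to $c(\ell)$ if $\ell>\sqrt\gamma$, and to zero if $\ell<\sqrt\gamma$. This is the usual transition for PCA [2, 11].

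**Theorem 4.** *Let $M/N\to\gamma\in(0,\infty)$, let $\ell$ be fixed, and put*

$$\ell^*=\max\{\sqrt\gamma,\ h-1,\ \gamma(h-1)\}.$$

*The following hold in probability.*

(a) *If $\ell>\ell^*$, then $\langle v,u\rangle^2\to c(\ell)$.*

(b) *Let $\ell<\ell^*$. If $\ell^*=\max\{\sqrt\gamma,h-1\}$, as is always the case for $\gamma\le1$, then $\langle v,u\rangle^2\to0$. Otherwise*

$$\langle v,u\rangle^2\le\frac1{h(\ell^*-\ell)}+o_P(1).$$

(c) *If $\gamma<1$ and $h-1>\max\{\ell,\sqrt\gamma\}$, then*

$$\langle v,J\rangle^2\to\frac{hc_0}{1+(h-1)c_0}>0,\qquad\text{where }c_0=c(h-1).$$

In (c), PGA reports a direction correlated with $J$, although the variance along $J$ is that of the noise. For smaller samples it fails in a different way.

**Theorem 5.** *Let $n\log n\ll N\ll n^2$ and $\ell=\theta M/N$, with $\theta\ge0$ fixed. The following hold in probability.*

(a) *If $\theta>h-1$, then $\langle v,u\rangle^2\to\theta/(1+\theta)$.*

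(b) *If $\theta<h-1$, then*

$$\langle v,u\rangle^2\to0\qquad\text{and}\qquad\max_i\frac{\langle v,q_i\rangle^2}{\|q_i\|^2}\to1 .$$

In this regime LPGA has limiting squared overlap $\theta/(1+\theta)$ for every $\theta$ (see [13]). Thus the threshold is caused entirely by curvature, and the overlap jumps there.

### 7.2. Reduction to a weighted Gaussian matrix

Let $\mathbf Y$ be the $N\times M$ matrix with rows $y_i$, and let $\Pi$ be the projection of $\mathbb R^N$ to $\mathbf 1^\perp$. Set

$$\mathbf Z_{a,a'}=N^{-1/2}\,\Pi\mathbf YD_{a,a'},\qquad\mathbf Z=\mathbf Z_{\ell,h-1}.$$

In the rest of this section, $H$ denotes the operator equal to $1$ on $J$ and to $h$ on $J^\perp$. By orthogonal invariance and Wigner's theorem [1], $\|\mathbb EH_{\sigma y_1}-H\|_{op}\to0$.

Under the hypotheses of either theorem, $\sigma^2(1+\gamma_n)\log N\to0$, and

$$\max_i\|q_i-\sigma y_i\|=O_P\big(\sigma\sqrt{\ell\log N}+\sigma\sqrt{\gamma_n}\big)=o_P(1). \tag{11}$$

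Apply Lemma 3 to the $\sigma y_i$, and then use (11) and Lemma 1(a). With probability tending to one, the $q_i$ satisfy the hypotheses of Lemma 4 for a deterministic $\eta\to0$.

Parametrize unit directions $v'$ by the unit vectors $w=H^{1/2}v'/\|v'\|_H$, and put

$$F(w)=\frac h{\sigma^2N}\sum_ig(q_i,v').$$

With $w_u=\langle w,u\rangle$ and $w_J=\langle w,J\rangle$, we have

$$\langle v',u\rangle^2=\frac{w_u^2}{1+(h-1)w_J^2},\qquad\langle v',J\rangle^2=\frac{hw_J^2}{1+(h-1)w_J^2}. \tag{12}$$

For the line spanned by $v'$, we have $h\zeta_i^2/(\sigma^2N)=(\mathbf Zw)_i^2$. Also $0\le g(q_i,v')\le\langle q_i,v'\rangle^2\le h\zeta_i^2$ for every $i$.

Let $P_S$ be the coordinate projection to $S$, and let $B_S=1+(\sqrt h-1)P_S$. Lemma 4 gives a deterministic $\delta\to0$ and, for each $w$, a set $S$ with $|S|\le\delta N$ such that

$$(1-\delta)\|(1-P_S)\mathbf Zw\|^2\le F(w)\le(1+\delta)\|B_S\mathbf Zw\|^2. \tag{13}$$

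The leading left singular vector of $\mathbf Z$ is, up to sign, uniform on the unit sphere of $\mathbf 1^\perp$. The largest mass it puts on $\delta N$ coordinates is therefore $o_P(1)$, and so

$$\max F\ge(1-o_P(1))\|\mathbf Z\|_{op}^2. \tag{14}$$

On the other hand, $\mathbf Z=\mathbf Z_{a,a'}D_{a,a'}^{-1}D_{\ell,h-1}$. Thus for all $a,a'\ge0$,

$$F(w)\le(1+\delta)\max_{|S|\le\delta N}\|B_S\mathbf Z_{a,a'}\|_{op}^2\left(1-\frac{a-\ell}{1+a}w_u^2-\frac{a'-(h-1)}{1+a'}w_J^2\right). \tag{15}$$

Varying $a$ and $a'$ in (15) will determine the overlaps of the maximizer.

### 7.3. Samples proportional to the dimension

Let $\phi(l)=(1+l)(1+\gamma/l)$, which is increasing for $l\ge\sqrt\gamma$. For fixed $a,a'$, the theorem of Baik and Silverstein [3] gives

$$\|\mathbf Z_{a,a'}\|_{op}^2\to\phi(\max\{a,a',\sqrt\gamma\}). \tag{16}$$

The spectral distribution of $\mathbf Z_{a,a'}^\top\mathbf Z_{a,a'}$ tends to the Marchenko–Pastur law $\mu_\gamma$, for which (see [11])

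$$\int\frac x{\phi(l)-x}\,d\mu_\gamma(x)=\frac1l\qquad(l>\sqrt\gamma).$$

In both statements, centering only replaces $N$ independent rows by $N-1$.

**Lemma 5.** *For fixed $a,a'\ge0$ and $\delta\to0$,*

$$\max_{|S|\le\delta N}\|B_S\mathbf Z_{a,a'}\|_{op}^2\le\phi\big(\max\{a,a',\sqrt\gamma,\gamma(h-1)\}\big)+o_P(1).$$

*Proof.* Fix $l$ greater than the maximum on the right. Write $T=\mathbf Z_{a,a'}$ and

$$R=T(\phi(l)-T^\top T)^{-1}T^\top .$$

By (16), with probability tending to one, $\phi(l)-T^\top T$ is positive definite and $R$ has bounded norm. Also $N^{-1}\operatorname{tr}R\to\gamma/l$.

We have $R\mathbf 1=0$, and the law of $R$ is invariant under rotations of $\mathbf 1^\perp$. Condition on the spectrum of $R$. For a fixed unit vector $x$ and fixed $\eta'>0$, concentration on the sphere gives

$$x^\top Rx\le\frac{\operatorname{tr}R}{N-1}+\eta'$$

except with probability exponentially small in $N$. The unit vectors with at most $\delta N$ nonzero coordinates have an $\eta'$-net of size $e^{o(N)}$. Hence $\max_S\|P_SRP_S\|_{op}\le\gamma/l+o_P(1)$.

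Since $\gamma/l<1/(h-1)$, with probability tending to one every $S$ satisfies

$$(h-1)T^\top P_ST\preceq\phi(l)-T^\top T.$$

This says that $\|B_ST\|_{op}^2\le\phi(l)$. Let $l$ decrease to the maximum. ∎

*Proof of Theorem 4.* Let $w$ maximize $F$. By (14) and (16),

$$F(w)\ge\phi(\max\{\ell,h-1,\sqrt\gamma\})-o_P(1). \tag{17}$$

We compare this with (15) and Lemma 5.

(a) Take $a'=h-1$ and any fixed $a>\ell^*$. Then

$$\frac{a-\ell}{1+a}w_u^2\le1-\frac{\phi(\ell)}{\phi(a)}+o_P(1).$$

Letting $a\to\ell$ from each side gives $w_u^2\to(1+\ell)\phi'(\ell)/\phi(\ell)=c(\ell)$. Taking $a=a'=\ell$ gives $w_J\to0$. Now use (12).

(c) Here $h-1>\max\{\ell,\sqrt\gamma,\gamma(h-1)\}$. The same argument with $u$ and $J$ interchanged gives $w_J^2\to c_0$. Again use (12).

(b) Taking $a=\ell^*$ and $a'=h-1$ gives

$$F(w)\le\phi(\ell^*)\Big(1-\frac{\ell^*-\ell}{1+\ell^*}w_u^2\Big)+o_P(1). \tag{18}$$

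If $\ell^*=\max\{\sqrt\gamma,h-1\}$, then (17) forces $w_u\to0$.

Otherwise $\ell^*=\gamma(h-1)$, and we test the direction $q_1/\|q_1\|$, with parameter $w'$. The first observation lies on this geodesic, so it contributes $h\|q_1\|^2/(\sigma^2N)\to h\gamma$ to $F(w')$.

We have $D_{\ell,h-1}w'=y_1/\|y_1\|+o_P(1)$. So, up to an error of norm $o_P(1)$, the other coordinates of $\mathbf Zw'$ are independent $N(0,1/N)$ variables. Any $\delta N$ of them have total squared size $o_P(1)$. By Lemma 4, the other observations contribute at least $1-o_P(1)$. Hence $F(w)\ge h\gamma+1-o_P(1)$. Since

$$\phi(\ell^*)=\frac{h(1+\ell^*)}{h-1}=h\gamma+1+\frac1{h-1},$$

inequality (18) gives $h(\ell^*-\ell)w_u^2\le1+o_P(1)$. Finally, $\langle v,u\rangle^2\le w_u^2$ by (12). ∎

### 7.4. Smaller samples

We need to know when the bound $g(q,v)\le\langle q,v\rangle^2$ is nearly attained.

**Lemma 6.** *Let $\|q\|_{op}\le R$ and $0<\eta\le1/4$. Let $v$ be a unit vector within distance $\eta$ of a symmetric matrix of operator norm at most $R/\sqrt n$. If $b=\langle q,v\rangle\ne0$ and $g(q,v)\ge(1-\eta)b^2$, then*

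$$\|[q,v]\|\le K\eta^{1/4},$$

*where $K$ depends only on $R$.*

*Proof.* Assume $b>0$ and use the notation of Lemma 2. By (2),

$$b^2-g(q,v)=(b-t)^2+2\int_0^t(t-s)(A_s^2-1)\,ds .$$

Thus $b/2\le t\le b\le R\sqrt n$, and the average of $A_s^2-1$ over $[0,t/2]$ is at most $8\eta$.

If $y\in\mathcal S$ commutes with $v$, then $\operatorname{tr}(ye^{q_s}ye^{-q_s})$ does not depend on $s$. In an eigenbasis of $q_s$, this gives

$$\sum_{i,j}\cosh(x_{ij})\,y_{ij}^2\le\cosh(2R)\|y\|^2. \tag{19}$$

In particular, $\|[q_s,y]\|\le K\|y\|$.

Put $c_s=\|[q_s,v]\|$. Since $x^4\le K(\psi(x)-1)\cosh x$, Cauchy–Schwarz and (19) give $c_s^2\le K(A_s^2-1)^{1/2}$. So the average of $c_s$ over $[0,t/2]$ is at most $K\eta^{1/4}$.

Let $v'$ be obtained from $v$ by truncating its eigenvalues at $\pm R/\sqrt n$. It is the nearest point to $v$ in the operator norm ball, so $\|v-v'\|\le\eta$. It also commutes with $v$. By (2) and $\psi(x)-1\le|x|/2$,

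$$\Big\|\frac d{ds}[q_s,v']\Big\|=\big\|[(H_{q_s}-1)v,v']\big\|\le\frac R{\sqrt n}c_s .$$

Use (19) with $y=v-v'$ at times $0$ and $s$. For $s\le t/2$ we obtain

$$c_0\le c_s+K\eta+\frac R{\sqrt n}\int_0^{t/2}c_{s'}\,ds'.$$

Average over $s$ and use $t\le R\sqrt n$. ∎

*Proof of Theorem 5.* Since $N\ll M$, we have $\mathbf Y\mathbf Y^\top/M=1+o_P(1)$ in operator norm. Let $a=\theta'\gamma_n$, with $\theta'$ and $a'$ fixed. Then

$$\gamma_n^{-1}\mathbf Z_{a,a'}\mathbf Z_{a,a'}^\top=\Pi+\theta'xx^\top+o_P(1),\qquad x=\frac{\Pi\mathbf Yu}{\|\Pi\mathbf Yu\|}.$$

Since $\max_S\|P_Sx\|=o_P(1)$, it follows that

$$\gamma_n^{-1}\max_S\|B_S\mathbf Z_{a,a'}\|_{op}^2\le\max\{h,1+\theta'\}+o_P(1).$$

By (14) and the test direction $q_1/\|q_1\|$, we also have $\gamma_n^{-1}\max F\ge\max\{h,1+\theta\}-o_P(1)$. Hence, for $\theta'>0$, (15) shows that the maximizer $w$ satisfies

$$\max\{h,1+\theta\}\le\max\{h,1+\theta'\}\left(1-\frac{\theta'-\theta}{\theta'}w_u^2-\frac{a'-h+1}{1+a'}w_J^2\right)+o_P(1).$$

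Suppose $\theta>h-1$. Taking $a'=h-1$ and letting $\theta'\to\theta$ from each side gives $w_u^2\to\theta/(1+\theta)$. Taking $\theta'=\theta$ and $a'=h$ gives $w_J\to0$. With (12), this proves (a).

Suppose $\theta<h-1$. Taking $\theta'=a'=h-1$ gives $\langle v,u\rangle\to0$. It remains to show that $v$ aligns with one observation.

*The direction is close to the span of the data.* Put $\beta=\mathbf Yv/\sqrt M$, so that $\|\beta\|\le1+o_P(1)$. Because $\langle v,u\rangle\to0$, the vector with coordinates $\langle q_i,v\rangle/(\sigma\sqrt M)$ equals $\Pi\beta+o_P(1)$. By optimality,

$$(1-o_P(1))\sigma^2M\le\|q_1\|^2\le\sum_ig(q_i,v)\le\sum_i\langle q_i,v\rangle^2\le\sigma^2M\big(\|\beta\|+o_P(1)\big)^2 .$$

Therefore $\|\beta\|\to1$, and some index $i_0$ satisfies

$$\langle q_{i_0},v\rangle\ne0,\qquad g(q_{i_0},v)\ge(1-o_P(1))\langle q_{i_0},v\rangle^2.$$

Expanding $\|v-\mathbf Y^\top\beta/\sqrt M\|^2$ gives

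$$v=M^{-1/2}\sum_j\beta_jy_j+o_P(1). \tag{20}$$

*It nearly commutes with one observation.* Let $f$ be Lipschitz on $\mathcal S$ with bounded constant, and let $y$ be a standard Gaussian vector. With probability at least $1-2e^{-N}$,

$$\sup_{\|\beta'\|\le2}\Big|f\Big(\sum_j\beta'_jy_j\Big)-\mathbb Ef(\|\beta'\|y)\Big|=O\big(\sqrt{N\log\gamma_n}\big)=o(\sqrt M). \tag{21}$$

Indeed, Gaussian concentration gives this on a net of mesh $\gamma_n^{-1/2}$, and the bound $\|\mathbf Y\|_{op}\le2\sqrt M$ extends it to the ball.

Take $f$ to be the distance to the set $\{\|\cdot\|_{op}\le4\sqrt n\}$. The norm $\|y\|_{op}$ has mean $(\sqrt2+o(1))\sqrt n$ and Gaussian concentration [1], so the expectation in (21) tends to zero. By (20), $v$ is within $o_P(1)$ of a matrix of operator norm at most $6/\sqrt n$.

The same concentration and (11) show that, with probability tending to one, all $q_i$ and $\sigma y_i$ have operator norm at most $2\epsilon$. Lemma 6 now gives $\|[q_{i_0},v]\|=o_P(1)$. By (11) and (20),

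$$\Big\|\Big[\sigma y_{i_0},\ \sum_{j\ne i_0}\beta_jy_j\Big]\Big\|=o_P(\sqrt M). \tag{22}$$

*The other coefficients vanish.* For each $i$, condition on $y_i$ and apply (21) to the remaining vectors, with $f=\|[\sigma y_i,\cdot\,]\|$. This function is $4\epsilon$-Lipschitz, so $f(y)$ has bounded conditional variance. Uniformly in $i$,

$$\mathbb E\big[f(y)^2\mid y_i\big]=n\|\sigma y_i\|^2-(\operatorname{tr}\sigma y_i)^2=(1+o_P(1))\epsilon^2M .$$

A union bound over $i$ shows that the left side of (22) equals

$$\epsilon\sqrt M\Big(\sum_{j\ne i_0}\beta_j^2\Big)^{1/2}+o_P(\sqrt M).$$

Hence $\sum_{j\ne i_0}\beta_j^2\to0$. By (20) and (11), $v=\pm q_{i_0}/\|q_{i_0}\|+o_P(1)$. ∎

In case (b), the proof shows that the ratio of $\max\hat G$ to $\max\hat Q$ over lines tends to $h/(1+\theta)>1$. So the reduction to an eigenproblem, which Theorem 2 gives for $N\gg M$, can fail for $N\ll M$.

## 8. Conclusion and Outlook

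For a fixed number of components and small directional scale, PGA, RPGA and the best fit solve the same linear problem to leading order. That problem is $Cv=\lambda Hv$, and it can differ substantially from PCA of the logarithms. In this regime Theorem 1 gives a guarantee for the recursive method of [8], and it shows that PGA can be approximated without projecting to any submanifold.

The two models show how the distribution bears on the choice of method. When Riemannian Gaussian noise is added to a weak geodesic signal, PGA removes a bias of LPGA that persists as $n$ grows. In the spiked log-normal model with $\gamma\le1$, the two methods have the same threshold exactly when $h\le1+\sqrt\gamma$. At larger scales PGA needs a stronger signal. When $n\log n\ll N\ll n^2$ and the signal is below the threshold, PGA fits a single observation.

Some questions remain. For $\max\{1,(h-1)^{-2}\}<\gamma<\infty$, Theorem 4 gives the overlap above $\ell^*$ but only an upper bound below it, so the exact threshold in that range is not determined. Theorem 2 does not cover RPGA. The thresholds for later directions, and for non-Gaussian laws such as the Wishart law, are also left open.
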